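# Sharp error analysis of randomized estimators for D-optimal design in Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the randomized subspace iteration estimators used by Alexanderian and Saibaba for the D-optimal criterion, its gradient, and the Kullback–Leibler (KL) divergence. For every spectrum, we show that the expected error in the criterion with $\ell$ Gaussian vectors lies between $\mathcal E(\ell)$ and $\mathcal E(\ell-1)$, where $\mathcal E$ is explicit. No other error bound can therefore save more than one vector. The same is true of the KL divergence up to a factor of two. We deduce bounds that need no eigenvalue gap and do not depend on the parameter dimension. With target rank $k$, oversampling $p$, and one iteration, the dimension-dependent constant of the original analysis is replaced by $\frac14\sqrt{k/(p-1)}$. This is asymptotically optimal, and it improves on the constant $k/(p-1)$ that the analysis of Persson and Kressner gives without a gap. The KL error is shown to be quadratic in the discarded eigenvalues. The main tool is a two-sided inequality for the expected projector onto a Gaussian sketch.

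## 1. Introduction

The unknown inputs of a model governed by partial differential equations (PDEs) must be recovered from measurements, and how much can be learned depends on where the sensors are placed. Bayesian D-optimal design selects the sensors with the largest expected information gain. For a linear Gaussian problem this gain is $\frac12\log\det(I+H)$, where $H$ is the prior-preconditioned data misfit Hessian.

Every product with $H$ costs a forward and an adjoint PDE solve. Alexanderian and Saibaba [1] therefore compress $H$ to an $\ell\times\ell$ matrix by randomized subspace iteration, and they bound the resulting errors. Since the cost is proportional to $\ell$, one wants to know how large $\ell$ must be for a given accuracy. We determine this number, in terms of the spectrum of $H$, to within one.

**Related work.** The bounds in [1] build on [2]. They assume an eigenvalue gap $\gamma<1$ and contain a constant that grows linearly with the discretization dimension. Persson and Kressner [3, Theorem 3.9], using the approach of [4], removed the dimension. For the present estimator with $q$ iterations, they bound the error by $1+\gamma^{2q-1}k/(p-1)$ times the error of exact rank-$k$ truncation. This is the best earlier bound that we know of. The article [5] transfers low-rank guarantees from a matrix to its operator monotone functions. Gap-free bounds for subspace iteration in the spectral norm appear in [4, 6].

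Recent methods add a Monte Carlo correction to a low-rank estimate [7, 8]. These are different estimators, and they can be more accurate. Their analyses use the expected low-rank error, which we evaluate here.

The closest predecessor of our main tool is due to Dereziński, Liang, Liao, and Mahoney [9]. They approximate the expected projector onto a random sketch by a ridge-type matrix, assuming that the stable rank exceeds the sketch size. Refinements and asymptotic versions appear in [10, 11]. The ridge-type formula used below comes from this line of work. In ill-posed problems, however, the sketch size is usually far larger than the stable rank.

**Contributions.**

1. For real Gaussian sketches, we prove that the ridge-type formula gives exact upper and lower bounds once the sketch size is shifted by one. No assumption on the spectrum is needed (Theorem 3.1).
2. We derive two-sided bounds for the expected errors in the D-optimal criterion and the KL divergence (Theorem 4.1, the main result).
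3. We deduce tail bounds that strengthen those of [1, 2] and [3, Theorem 3.9], and we show that the new constant is asymptotically optimal (Theorem 4.2 and Proposition 4.3).
4. We give dimension-free gradient bounds with the dependence on the sensors whose attainability was left open in [1] (Theorem 4.4).

**Paper overview.** Section 2 recalls the estimators and the known bounds. Section 3 treats the expected projector, and section 4 contains the error analysis. Section 5 applies the results to a model spectrum, and section 6 lists open questions. Proofs are in Appendix A.

## 2. Background

### 2.1. The D-optimal criterion for sensor placement

Consider $n_s$ candidate sensors, each observed at $n_t$ times, and a parameter with $n$ degrees of freedom. We use coordinates that are orthonormal for the mass-weighted inner product. Let $G_j\in\mathbb R^{n_t\times n}$ contain the rows of the prior-preconditioned, noise-whitened forward operator that belong to sensor $j$. For a design $w\in[0,1]^{n_s}$, set

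$$Z_j=G_j^{T}G_j,\qquad H=\sum_j w_jZ_j .$$

We use the functions

$$f_s(x)=\frac{x}{1+sx},\qquad f=f_1,\qquad g(x)=\log(1+x)-f(x).$$

As shown in [1], the objective, its derivatives, and the KL divergence from posterior to prior are

$$J=\log\det(I+H),\qquad \partial_jJ=\operatorname{tr}Z_j-\operatorname{tr}(Z_jf(H)),\qquad D_{\rm KL}=\tfrac12\big[\operatorname{tr}g(H)+\|\theta_{\rm post}\|^2_{\Gamma_{\rm prior}^{-1}}\big].$$

As in [1], the term involving the posterior mean $\theta_{\rm post}$ is taken as known.

Let $\lambda_1\ge\dots\ge\lambda_N>0$ be the nonzero eigenvalues of $H$, with orthonormal eigenvectors $u_i$. For a target rank $k$, write $\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_N)$ and $\gamma=\lambda_{k+1}/\lambda_k$. We allow $\gamma=1$.

### 2.2. Randomized estimators

Let $\Omega\in\mathbb R^{n\times\ell}$ be standard Gaussian, let $Q$ be an orthonormal basis of $\operatorname{range}(H^q\Omega)$, and let $T=Q^THQ$. The estimators of [1] are

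$$\widehat J=\log\det(I+T),\qquad \widehat{\partial_jJ}=\operatorname{tr}Z_j-\operatorname{tr}\big(Z_jQf(T)Q^T\big),$$

and $\widehat D_{\rm KL}$, which has $T$ in place of $H$. Put $E_{\rm KL}=|D_{\rm KL}-\widehat D_{\rm KL}|$. We work in exact arithmetic. All errors vanish almost surely if $\ell\ge N$, so we assume $\ell<N$.

For $\ell=k+p$ with $p\ge2$, the bounds in [1, sections 4.1 and 4.2.2] are

$$\mathbb E|J-\widehat J|\le\log\det(I+\Lambda_2)+\log\det(I+C_0\Lambda_2),\tag{2.1}$$

$$\mathbb E\,E_{\rm KL}\le\tfrac12\big[(1+C_0)\operatorname{tr}\Lambda_2+\log\det(I+\Lambda_2)+\log\det(I+C_0\Lambda_2)\big],\tag{2.2}$$

$$\mathbb E|\partial_jJ-\widehat{\partial_jJ}|\le\|Z_j\|_2\,(1+C_0)\operatorname{tr}\Lambda_2 .\tag{2.3}$$

Here $C_0=\gamma^{2q-1}C_{\rm ge}$, with

$$C_{\rm ge}=\frac{e^2(k+p)}{p^2-1}\,\big(2\pi(p+1)\big)^{-2/(p+1)}\big(\sqrt{n-k}+\sqrt{k+p}+\sqrt2\big)^2 .$$

Since $e^2(6\pi)^{-2/3}>1$, we have $C_{\rm ge}\ge(k+p)(n+p)/(p^2-1)>k/(p-1)$.

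**Remark 2.1.** Our analysis allows any real $q\ge\frac12$. The Nyström approximation $\widetilde H=HQT^{-1}Q^TH$ needs no products beyond those used to form $T$. Its nonzero eigenvalues are those of the compression of $H$ to $\operatorname{range}(H^{q+1/2}\Omega)$; see [3]. Half-integer values of $q$ therefore cover the estimators of [3].

## 3. The expected projector of a Gaussian sketch

For $b\in(0,\infty)^N$ and real $r\in(0,N)$, define $\kappa=\kappa(b,r)>0$ and $\delta_i(b,r)$ by

$$\sum_{i=1}^N\frac{b_i}{b_i+\kappa}=r,\qquad \delta_i(b,r)=\frac{\kappa}{b_i+\kappa}.\tag{3.1}$$

Set $\delta_i(b,0)=1$ and $\delta_i(b,N)=0$. Each $\delta_i$ is decreasing in $r$.

**Theorem 3.1.** *Let $B=\operatorname{diag}(b)$ with $b_1\ge\dots\ge b_N>0$, and let $\Omega\in\mathbb R^{N\times\ell}$ be standard Gaussian with $1\le\ell<N$. Let $P$ be the orthogonal projector onto $\operatorname{range}(B^{1/2}\Omega)$. Then $\mathbb E[I-P]=\operatorname{diag}(m_1,\dots,m_N)$, where*

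$$\delta_i(b,\ell+1)\le m_i\le\delta_i(b,\ell-1).\tag{3.2}$$

*Moreover, for all $c_1\ge\dots\ge c_N\ge0$,*

$$\sum_ic_i\,\delta_i(b,\ell)\le\sum_ic_im_i\le\sum_ic_i\,\delta_i(b,\ell-1).\tag{3.3}$$

*Proof.* See Appendix A.1. ∎

Neither index in (3.3) can be improved. The lower bound is an equality when $B=I$. For the upper bound, take $\ell\ge3$ and $b=(b_1,1,\dots,1)$. By the Sherman–Morrison formula, $1-P_{11}=Y/(b_1+Y)$, where $Y$ is distributed as a ratio $\chi^2_{N-\ell}/\chi^2_\ell$ of independent variables. As $b_1\to\infty$, for $r>1$,

$$b_1m_1\to\frac{N-\ell}{\ell-2},\qquad b_1\delta_1(b,r)\to\frac{N-r}{r-1}.$$

Letting $N$ grow shows that $m_1\le\delta_1(b,r)$ can fail for any $r>\ell-1$.

## 4. Error analysis of the randomized estimators

### 4.1. The objective and the KL divergence

Let $b(s)$ be the vector with entries $b_i(s)=\lambda_i^{2q}(1+s\lambda_i)$. For $\nu=1,2$, define

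$$\mathcal E_\nu(r)=\int_0^1s^{\nu-1}\sum_{i=1}^Nf_s(\lambda_i)^\nu\,\delta_i(b(s),r)\,ds .\tag{4.1}$$

**Theorem 4.1.** *For every positive semidefinite $H$, every $q\ge\frac12$, and $1\le\ell<N$,*

$$\mathcal E_1(\ell)\le\mathbb E|J-\widehat J|\le\mathcal E_1(\ell-1),\tag{4.2}$$

$$\tfrac12\mathcal E_2(\ell)\le\mathbb E\,E_{\rm KL}\le\min\big\{\mathcal E_2(\ell-1),\ \tfrac12\mathcal E_1(\ell-1)\big\}.\tag{4.3}$$

*With $\kappa_s=\kappa(b(s),r)$ and $0<r<N$, the function $\mathcal E_1$ has the closed form*

$$\mathcal E_1(r)=J-r\log\frac{\kappa_1}{\kappa_0}-\sum_{i=1}^N\log\frac{1+b_i(1)/\kappa_1}{1+b_i(0)/\kappa_0}.\tag{4.4}$$

*Proof.* See Appendix A.2. ∎

By (4.2), our upper bound for $\ell$ vectors is at most the true expected error for $\ell-1$ vectors. If $\mathcal E_1(r)=\varepsilon$, the smallest sample size with expected error at most $\varepsilon$ is either $\lceil r\rceil$ or $\lceil r\rceil+1$.

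**Remark 4.1 (infinite dimensions).** The bounds (4.2) and (4.3) also hold for trace-class $H$ with $N=\infty$. Let $\omega_i=\Omega^Tu_i$, which are independent standard Gaussian vectors. The eigenvalues of $T$ are those of the pencil

$$\Big(\sum_i\lambda_i^{2q+1}\omega_i\omega_i^T,\ \sum_i\lambda_i^{2q}\omega_i\omega_i^T\Big).$$

Both series converge almost surely, the roots in (3.1) converge under truncation, and the errors are bounded by $\operatorname{tr}H$. Dominated convergence gives the claim.

### 4.2. Bounds in terms of the discarded eigenvalues

For $0<\vartheta\le1$ let $c_\vartheta=\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}$, with $c_1=1$. For $\nu\in\{1,2\}$ with $\nu\le2q$, define

$$C_\nu=\min\Big\{c_{\nu/(2q)}^2\Big(\frac{k}{p-1}\Big)^{\nu/(2q)},\ \ \gamma^{2q-\nu}\frac{k}{p-1}\Big\}.\tag{4.5}$$

**Theorem 4.2.** *Let $\ell=k+p$ with $k\ge1$ and $p\ge2$. Then*

$$\mathbb E|J-\widehat J|\le\log\det(I+\Lambda_2)+\min\big\{C_1\log\det(I+\Lambda_2),\ \log\det(I+C_1\Lambda_2)\big\},\tag{4.6}$$

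*and $\mathbb E\,E_{\rm KL}$ is at most half of the right-hand side. If $q\ge1$, then also*

$$\mathbb E\,E_{\rm KL}\le\tfrac12(1+2C_2)\operatorname{tr}g(\Lambda_2)\le\tfrac14(1+2C_2)\sum_{i>k}\lambda_i^2 .\tag{4.7}$$

*Proof.* See Appendix A.3. ∎

Since $C_1<C_0$, this theorem strengthens (2.1) and (2.2) for all admissible parameters. The second entry of the minimum in (4.5) recovers the bound of [3]. The first entry needs no gap, and for $q=1$ it gives $C_1\le\frac14\sqrt{k/(p-1)}$.

The bound (4.7) is quadratic in the discarded eigenvalues, whereas (2.2) is linear in them. The quantity $\frac12\operatorname{tr}g(\Lambda_2)$ is exactly the KL error made by keeping $k$ exact eigenvalues.

Both the exponent and the coefficient in $C_1$ are optimal.

**Proposition 4.3.** *Fix $q\ge1$ and let $\vartheta=1/(2q)$. Let $\mathcal C(k,p)$ be the supremum of $\mathbb E|J-\widehat J|/\log\det(I+\Lambda_2)$ over all $n$ and all $H$ of rank greater than $k+p$. Then*

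$$\mathcal C(k,p)=(1+o(1))\,c_\vartheta^2\,(k/p)^\vartheta\qquad\text{as }p\to\infty\text{ and }k/p\to\infty .$$

*For $q=1$, $p\ge2$, and $k>2p$,*

$$\tfrac12+\tfrac14\sqrt{k/p-1}\le\mathcal C(k,p)\le1+\tfrac14\sqrt{k/(p-1)} .$$

*Proof.* See Appendix A.3. ∎

**Remark 4.2 (other matrix functions).** A continuous operator monotone function $h$ on $[0,\infty)$ with $h(0)=0$ can be written as $h=\int_{[0,\infty)}f_s\,d\mu(s)$ for a positive measure $\mu$ [12, Chapter V]. Our proofs treat each $s\ge0$ separately. Hence (4.2) holds for $\operatorname{tr}h(H)-\operatorname{tr}h(T)$ when the integral in $\mathcal E_1$ is taken against $\mu$, and the expected error is at most $(1+C_1)\operatorname{tr}h(\Lambda_2)$.

### 4.3. The gradient

The gradient error is $\widehat{\partial_jJ}-\partial_jJ=\operatorname{tr}(Z_jD)$, where $D=f(H)-Qf(T)Q^T$. The proof of (2.3) in [1] applies a trace inequality that requires $D$ to be positive semidefinite. This fails unless $\operatorname{range}(Q)$ is invariant under $H$; see (A.8). We give a different argument. We also consider the Nyström variant from [3],

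$$\widetilde{\partial_jJ}=\operatorname{tr}Z_j-\operatorname{tr}\big(Z_jf(\widetilde H)\big),$$

which takes the same number of PDE solves.

**Theorem 4.4.** *Let $\ell=k+p$ with $k\ge1$ and $p\ge2$, let $q\ge1$, and let $\zeta=(\sum_j\|Z_j\|_2^2)^{1/2}$.*

*(a) The estimator of [1] satisfies*

$$\mathbb E\|\nabla J-\widehat{\nabla J}\|_2\le\zeta\Big[(1+2C_1)\operatorname{tr}f(\Lambda_2)+(1+C_2)^{1/2}\|f(\Lambda_2)\|_F\Big],\tag{4.8}$$

$$\mathbb E\|\nabla J-\widehat{\nabla J}\|_2^2\le2n_t\,\zeta^2\,(1+C_2)\,\|f(\Lambda_2)\|_F^2 .\tag{4.9}$$

*(b) Let $b_i'=\lambda_i^{2q+1}(1+\lambda_i)$ and $\mathcal G_j(r)=\sum_i(u_i^TZ_ju_i)f(\lambda_i)\,\delta_i(b',r)$. Then*

$$\mathcal G_j(\ell+1)\le\mathbb E|\partial_jJ-\widetilde{\partial_jJ}|\le\mathcal G_j(\ell-1),\qquad \mathbb E\|\nabla J-\widetilde{\nabla J}\|_2\le\zeta\,(1+C_1)\operatorname{tr}f(\Lambda_2).\tag{4.10}$$

*The norm bounds also hold for a single component $j$, with $\|Z_j\|_2$ in place of $\zeta$.*

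*Proof.* See Appendix A.4. ∎

The Euclidean norm bound in [1] has the factor $\sum_j\|Z_j\|_2$. Its authors leave open whether this can be tightened to match the factor $\zeta$ that holds with exact eigenpairs. Theorem 4.4 attains $\zeta$.

Because of its second term, (4.8) does not imply (2.3) for all parameters. For the Nyström variant, (4.10) is always smaller than the right-hand side of (2.3).

## 5. Model problem

Priors built from elliptic operators have algebraically decaying eigenvalues, so we consider the model spectrum $\lambda_i=a\,i^{-\beta}$. Here $\gamma\to1$ as $k\to\infty$, and Theorem 4.1 gives the exact asymptotic error.

**Corollary 5.1.** *Let $\lambda_i=a\,i^{-\beta}$ for all $i\ge1$, with $a>0$ and $\beta>1$. Put $\phi=\pi/(2q\beta)$. Then*

$$\lim_{\ell\to\infty}\frac{\mathbb E|J-\widehat J|}{\sum_{i>\ell}\log(1+\lambda_i)}=\Big(\frac{\phi}{\sin\phi}\Big)^{\beta-1}\frac{(\beta-1)\phi}{\sin((\beta-1)\phi)} .$$

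*Proof.* See Appendix A.5. ∎

For $\beta=2$ and $q=1$ the limit is $\pi^2/8$. One iteration thus gives an error about 23% larger than that of $\ell$ exact eigenvalues. The bound of [3], optimized over $k$, gives the ratio 4. For $q=\frac12$ the formula agrees with the prediction in [9] for the low-rank approximation error.

Table 1 evaluates the constants at $n=1018$, $k=70$, and $p=5$, the values used in the experiments of [1].

| | Constant of [1] | Constant of [3] | Bound on $C_1$ for every $\gamma\le1$ |
|---|---|---|---|
| $q=1$ | $1.15\times10^4\,\gamma$ | $17.5\,\gamma$ | $1.05$ |
| $q=2$ | $1.15\times10^4\,\gamma^3$ | $17.5\,\gamma^3$ | $0.67$ |

*Table 1. Constants in the error bounds for the objective.*

## 6. Conclusion

We have determined the expected error of the randomized D-optimal objective to within one sample vector, for every spectrum. This led to gap-free bounds with an asymptotically optimal constant, a second-order bound for the KL divergence, and dimension-free bounds for the gradient.

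Several questions are left open. Can the factor of two in (4.3) be removed? Is the second term in (4.8) needed? Our proof relies on the rotation invariance of real Gaussian matrices, and we do not know whether a bounded shift suffices for other random starting matrices.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Changing the sign of row $i$ of $\Omega$ preserves its law and changes the sign of $P_{ij}$ for $j\ne i$. Hence $\mathbb EP$ is diagonal. Put

$$t_i=\mathbb EP_{ii}=1-m_i\in(0,1),\qquad \tau_{ij}=\mathbb E\big[P_{ii}P_{jj}+P_{ij}^2\big].$$

**Lemma A.1.** *For $i\ne j$,*

$$b_it_j-b_jt_i=(b_i-b_j)\,\tau_{ij},\tag{A.1}$$

$$\tau_{ij}\ge t_it_j .\tag{A.2}$$

*Proof of (A.1).* For positive definite $A$, let $S(A)=\Omega(\Omega^TA\Omega)^{-1}\Omega^T$. Then $P=B^{1/2}S(B)B^{1/2}$. The bound $0\preceq S(A)\preceq A^{-1}$ justifies differentiation under the expectation.

Rotation invariance gives $\mathbb ES(OBO^T)=O\,\mathbb ES(B)\,O^T$ for orthogonal $O$. Take $O=\exp(\epsilon(e_ie_j^T-e_je_i^T))$ and differentiate at $\epsilon=0$. The derivative of $OBO^T$ is $\dot B=(b_j-b_i)(e_ie_j^T+e_je_i^T)$, and that of $S$ is $-S\dot BS$. The $(i,j)$ entry of the differentiated identity is

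$$(b_i-b_j)\,\mathbb E\big[S_{ii}S_{jj}+S_{ij}^2\big]=\mathbb ES_{jj}-\mathbb ES_{ii}.$$

Multiplying by $b_ib_j$ gives (A.1).

*Proof of (A.2).* By continuity we may assume $b_i\ne b_j$. Let $B_0$ be $B$ with $b_i$ and $b_j$ both replaced by 1. Let $\Omega'\in\mathbb R^{2\times\ell}$ consist of rows $i$ and $j$ of $\Omega$. The matrix $W=\Omega'(\Omega^TB_0\Omega)^{-1}\Omega'^T$ is a principal block of an orthogonal projector, so its eigenvalues $\eta_1,\eta_2$ lie in $[0,1]$.

Rotate the two rows of $\Omega'$ by an independent uniform angle. This preserves the law of $\Omega$, leaves $\Omega^TB_0\Omega$ unchanged, and conjugates $W$ by the rotation. Conditionally on $\eta_1,\eta_2$, we may therefore take the eigenvector of $W$ for $\eta_1$ to be $(\cos\varphi,\sin\varphi)$ with $\varphi$ uniform.

Let $L_\alpha(x)=1-\eta_\alpha+\eta_\alpha x$ for $\alpha=1,2$, which is positive for $x>0$. Expanding a $2\times2$ determinant gives

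$$\frac{\det(\Omega^TB\Omega)}{\det(\Omega^TB_0\Omega)}=\det\big(I+\operatorname{diag}(b_i-1,b_j-1)W\big)=U\cos^2\varphi+V\sin^2\varphi,$$

where $U=L_1(b_i)L_2(b_j)$ and $V=L_2(b_i)L_1(b_j)$.

We have $P_{ii}=b_i\,\partial_{b_i}\log\det(\Omega^TB\Omega)$. We average this over $\varphi$ using the classical integral

$$\frac1{2\pi}\int_0^{2\pi}\frac{U\cos^2\varphi}{U\cos^2\varphi+V\sin^2\varphi}\,d\varphi=\frac{\sqrt U}{\sqrt U+\sqrt V},$$

which also underlies the two-dimensional Gaussian projection formula in [13]. The conditional mean $x_i=\mathbb E[P_{ii}\mid\eta_1,\eta_2]$ then satisfies

$$(\sqrt U+\sqrt V)\,x_i=b_i\Big[\eta_1\frac{\sqrt U}{L_1(b_i)}+\eta_2\frac{\sqrt V}{L_2(b_i)}\Big],$$

$$(\sqrt U+\sqrt V)(1-x_i)=(1-\eta_1)\frac{\sqrt U}{L_1(b_i)}+(1-\eta_2)\frac{\sqrt V}{L_2(b_i)} .$$

Put $h_\alpha=(L_\alpha(b_i)L_\alpha(b_j))^{-1/2}$. The fractions $\sqrt U/L_1(b_i)$ and $\sqrt V/L_2(b_i)$ equal $h_1$ and $h_2$ times the common factor $(L_1(b_j)L_2(b_j))^{1/2}$. Hence

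$$x_i=\frac{b_i\xi}{b_i\xi+1-\xi},\qquad \xi=\frac{h_1\eta_1+h_2\eta_2}{h_1+h_2}\in[0,1].$$

Exchanging $i$ and $j$ exchanges $U$ and $V$ and leaves $\xi$ unchanged. Thus $x_j=b_j\xi/(b_j\xi+1-\xi)$ with the same $\xi$.

These formulas give $b_ix_j-b_jx_i=(b_i-b_j)x_ix_j$. Taking expectations and comparing with (A.1) shows that $\tau_{ij}=\mathbb E[x_ix_j]$. Both $x_i$ and $x_j$ are increasing functions of $\xi$, so their covariance is nonnegative. This is (A.2). ∎

*Upper bounds in (3.2) and (3.3).* The case $\ell=1$ is trivial, so let $\ell\ge2$. By Lemma A.1,

$$b_i(t_j-\tau_{ij})=b_j(t_i-\tau_{ij})\le t_i\,b_jm_j .\tag{A.3}$$

Since $P$ is a projector of rank $\ell$, we have $\sum_{j\ne i}P_{jj}=\ell-P_{ii}$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. Together with Jensen's inequality, this gives

$$\sum_{j\ne i}(t_j-\tau_{ij})=\ell m_i-2\,\mathbb E[P_{ii}(1-P_{ii})]\ge m_i(\ell-2t_i).$$

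Let $\rho=\sum_jb_jm_j$. Summing (A.3) over $j\ne i$ yields $b_im_i(\ell-2t_i)\le t_i(\rho-b_im_i)$. Therefore

$$(\ell-1)\,b_im_i\le(\ell-t_i)\,b_im_i\le(1-m_i)\,\rho .$$

With $y=\rho/(\ell-1)$, this reads $m_i\le y/(b_i+y)$. Multiplying by $b_i$ and summing gives

$$(\ell-1)\,y=\rho\le y\sum_i\frac{b_i}{b_i+y}.$$

By (3.1), $y\le\kappa(b,\ell-1)$. Hence $m_i\le\delta_i(b,\ell-1)$, which proves both upper bounds.

*Lower bound in (3.2).* The matrix $I-P$ projects onto $B^{-1/2}\operatorname{range}(\Omega)^\perp$, and $\operatorname{range}(\Omega)^\perp$ is a uniformly distributed subspace of dimension $N-\ell$. The upper bound just proved did not use the ordering of $b$, so it applies to the reciprocals $b^{-1}$. It gives

$$1-m_i\le\delta_i(b^{-1},N-\ell-1)=1-\delta_i(b,\ell+1),$$

where the equality follows from $\kappa(b^{-1},N-r)=1/\kappa(b,r)$.

*Lower bound in (3.3).* Let $y_i=b_im_i/t_i$, so that $m_i=y_i/(b_i+y_i)$. For $i<j$, Lemma A.1 gives $b_it_j-b_jt_i\ge(b_i-b_j)t_it_j$, which rearranges to $y_i\ge y_j$.

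The differences $d_i=m_i-\delta_i(b,\ell)$ have the sign of $y_i-\kappa(b,\ell)$, and they sum to zero. So there is an index $i_0$ with $d_i\ge0$ for $i\le i_0$ and $d_i\le0$ for $i>i_0$. It follows that $\sum_ic_id_i=\sum_i(c_i-c_{i_0})d_i\ge0$. ∎

### A.2. Proof of Theorem 4.1

From now on we work on $\operatorname{range}(H)$ in the basis $u_1,\dots,u_N$. Then $H$ is diagonal and $\Omega$ is an $N\times\ell$ standard Gaussian matrix. For $s\ge0$ let

$$F_s=f_s(H),\qquad Q_s=(I+sH)^{1/2}Q(I+sT)^{-1/2},\qquad P_s=Q_sQ_s^T,\qquad R_s=I-P_s .$$

The columns of $Q_s$ form an orthonormal basis of $\operatorname{range}(\operatorname{diag}(b(s))^{1/2}\Omega)$, so Theorem 3.1 applies to $P_s$. Moreover, $Q_s^TF_sQ_s=f_s(T)$. We also have

$$\log(1+x)=\int_0^1f_s(x)\,ds,\qquad g(x)=\int_0^1s\,f_s(x)^2\,ds .\tag{A.4}$$

The first formula gives

$$J-\widehat J=\int_0^1\operatorname{tr}(R_sF_s)\,ds\ge0 .$$

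Taking expectations and applying (3.3) with $c_i=f_s(\lambda_i)$ proves (4.2).

The second formula gives

$$2(D_{\rm KL}-\widehat D_{\rm KL})=\int_0^1s\big(\|F_s\|_F^2-\|P_sF_sP_s\|_F^2\big)\,ds .\tag{A.5}$$

For symmetric $F$ and complementary orthogonal projectors $P$ and $R$, we have $\|F\|_F^2-\|PFP\|_F^2=\|RF\|_F^2+\|PFR\|_F^2$. Hence

$$\operatorname{tr}(RF^2)\le\|F\|_F^2-\|PFP\|_F^2\le2\operatorname{tr}(RF^2).\tag{A.6}$$

Now (3.3) with $c_i=f_s(\lambda_i)^2$ gives $\frac12\mathcal E_2(\ell)\le\mathbb E\,E_{\rm KL}\le\mathcal E_2(\ell-1)$. Since (A.5) is nonnegative, we also have

$$2E_{\rm KL}=(J-\widehat J)-\operatorname{tr}(R_1F_1)\le J-\widehat J .$$

This completes the proof of (4.3).

For (4.4), let $\Psi(s,\kappa)=\sum_i\log(1+b_i(s)/\kappa)+r\log\kappa$. Equation (3.1) says that $\partial_\kappa\Psi=0$ at $\kappa=\kappa_s$. Thus

$$\frac{d}{ds}\Psi(s,\kappa_s)=\sum_if_s(\lambda_i)\big(1-\delta_i(b(s),r)\big).$$

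Integrating over $[0,1]$ gives $\Psi(1,\kappa_1)-\Psi(0,\kappa_0)=J-\mathcal E_1(r)$. ∎

### A.3. Proofs of Theorem 4.2 and Proposition 4.3

**Lemma A.2.** *Suppose $b_i/b_j\ge(\lambda_i/\lambda_j)^{2q}$ whenever $i<j$, and let $\delta_i=\delta_i(b,k+p-1)$. For $s\ge0$ and $\nu\in\{1,2\}$ with $\nu\le2q$,*

$$\sum_{i\le k}f_s(\lambda_i)^\nu\delta_i\le C_\nu\sum_{j>k}f_s(\lambda_j)^\nu,\qquad \sum_{i\le k}f_s(\lambda_i)\,\delta_i\le\sum_{j>k}f_s(C_1\lambda_j).$$

*Proof.* Let $M=\sum_{i\le k}\delta_i$. By (3.1), $\sum_{j>k}(1-\delta_j)=M+p-1$. The weights $v_j=(1-\delta_j)/(M+p-1)$ for $j>k$ therefore sum to one, and $v_jM\le1$.

Fix $j>k$ and $\vartheta\in[\nu/(2q),1]$. For $i\le k$,

$$\Big(\frac{\lambda_i}{\lambda_j}\Big)^\nu\le\gamma^{2q\vartheta-\nu}\Big(\frac{b_i}{b_j}\Big)^\vartheta,\qquad \frac{b_i}{b_j}=\frac{(1-\delta_i)\,\delta_j}{\delta_i\,(1-\delta_j)} .$$

Hölder's inequality and two uses of $x^\vartheta y^{1-\vartheta}\le c_\vartheta(x+y)$ give

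$$v_j\sum_{i\le k}\Big(\frac{b_i}{b_j}\Big)^\vartheta\delta_i=\frac{\delta_j^\vartheta(1-\delta_j)^{1-\vartheta}}{M+p-1}\sum_{i\le k}(1-\delta_i)^\vartheta\delta_i^{1-\vartheta}\le c_\vartheta\frac{k^\vartheta M^{1-\vartheta}}{M+p-1}\le c_\vartheta^2\Big(\frac k{p-1}\Big)^\vartheta .$$

Choosing $\vartheta=\nu/(2q)$ and $\vartheta=1$, we obtain

$$v_j\sum_{i\le k}(\lambda_i/\lambda_j)^\nu\,\delta_i\le C_\nu .\tag{A.7}$$

For the first claim, use $f_s(\lambda_i)/f_s(\lambda_j)\le\lambda_i/\lambda_j$ in (A.7), multiply by $f_s(\lambda_j)^\nu$, and sum over $j>k$.

For the second claim, note that $f_s$ is concave and increasing with $f_s(0)=0$, and that $\sum_{i\le k}v_j\delta_i\le1$. Jensen's inequality and (A.7) give

$$\sum_{i\le k}v_j\delta_if_s(\lambda_i)\le f_s\Big(v_j\sum_{i\le k}\delta_i\lambda_i\Big)\le f_s(C_1\lambda_j).$$

Summing over $j>k$ completes the proof. ∎

*Proof of Theorem 4.2.* Each $b(s)$ satisfies the hypothesis of Lemma A.2. In $\mathcal E_1(\ell-1)$, use $\delta_i\le1$ for $i>k$ and the lemma for $i\le k$. Integrating with (A.4) shows that $\mathcal E_1(\ell-1)$ is at most the right-hand side of (4.6). Theorem 4.1 then gives (4.6) and the first assertion about $E_{\rm KL}$.

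For (4.7), split $F_s=F'+F''$, where $F'$ keeps the first $k$ diagonal entries. Both parts are positive semidefinite, so $\|P_sF_sP_s\|_F\ge\|P_sF'P_s\|_F$. Applying (A.6) to $F'$ gives

$$\|F_s\|_F^2-\|P_sF_sP_s\|_F^2\le\|F''\|_F^2+2\operatorname{tr}(R_sF'^2).$$

By (3.2) and Lemma A.2, the expectation of the right-hand side is at most $(1+2C_2)\sum_{j>k}f_s(\lambda_j)^2$. Insert this in (A.5) and use (A.4), which also shows that $g(x)\le x^2/2$. ∎

*Proof of Proposition 4.3.* The upper bounds follow from (4.6). For the lower bounds, let

$$d=\Big\lceil\frac{p}{\vartheta(1-\vartheta)}\Big\rceil,\qquad M=d(1-\vartheta)-p,\qquad N=k+d,$$

and assume $M/k<\vartheta$. Set $\delta_i=M/k$ for $i\le k$ and $\delta_i=\vartheta$ for $i>k$, and let $\lambda_i=((1-\delta_i)/\delta_i)^\vartheta$. Then $\sum_i(1-\delta_i)=k+p$, so $\kappa(b(0),\ell)=1$ and $\delta_i(b(0),\ell)=\delta_i$. Direct computation gives

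$$\operatorname{tr}\Lambda_2=\frac{M+p}{c_\vartheta},\qquad \sum_i\lambda_i\delta_i=(k-M)^\vartheta M^{1-\vartheta}+\vartheta\operatorname{tr}\Lambda_2 .$$

Replace $H$ by $\epsilon H$, which does not change $Q$, and let $\epsilon\to0$. The ratio defining $\mathcal C(k,p)$ tends to $\mathbb E\operatorname{tr}(R_0H)/\operatorname{tr}\Lambda_2$. By (3.3),

$$\mathcal C(k,p)\ge\vartheta+c_\vartheta\,\frac{(k-M)^\vartheta M^{1-\vartheta}}{M+p}.$$

Since $M=p(1-\vartheta)/\vartheta+O(1)$, the right-hand side is $(1+o(1))c_\vartheta^2(k/p)^\vartheta$ in the stated limit. For $q=1$ we have $M=p$ and $c_\vartheta=\frac12$, which gives the explicit lower bound. ∎

### A.4. Proof of Theorem 4.4

*Part (a).* Write $F=f(H)$, $P=P_0$, and $R=R_0$. Let $F_{ab}$, for $a,b\in\{1,2\}$, be the blocks of $F$ in an orthonormal basis $[Q,\ Q_\perp]$. Since $I-F=(I+H)^{-1}$, the Schur complement formula gives

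$$(I+T)^{-1}=I-F_{11}-XX^T,\qquad X=F_{12}(I-F_{22})^{-1/2}.$$

In this basis, therefore,

$$D=\begin{bmatrix}-XX^T&F_{12}\\F_{21}&F_{22}\end{bmatrix}.\tag{A.8}$$

From $F^2\preceq F$ we get $F_{21}F_{12}\preceq F_{22}-F_{22}^2$, and so $X^TX\preceq F_{22}$. Consequently,

$$D\preceq F-PFP,\qquad \operatorname{tr}D\ge0,\qquad \|D\|_F^2\le2\|F_{21}\|_F^2+2\|F_{22}\|_F^2=2\operatorname{tr}(RF^2).\tag{A.9}$$

By (3.2) and Lemma A.2, applied with $b=b(0)$ and $s=1$,

$$\mathbb E\|D\|_F^2\le2(1+C_2)\|f(\Lambda_2)\|_F^2 .\tag{A.10}$$

Because $Z_j$ has rank at most $n_t$, we have $|\operatorname{tr}(Z_jD)|^2\le n_t\|Z_j\|_2^2\|D\|_F^2$. Summing over $j$ proves (4.9).

For (4.8), return to the eigenbasis of $H$. With $Z=Z_j$, write

$$\operatorname{tr}(ZD)=\sum_iZ_{ii}D_{ii}+2\sum_{i<l}Z_{il}D_{il}.$$

We first bound the diagonal part. By (A.9),

$$D_{ii}\le f(\lambda_i)(1-P_{ii}^2)\le f(\lambda_i)\min\{1,2R_{ii}\}.$$

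Since $\operatorname{tr}D\ge0$, the negative diagonal entries of $D$ have total magnitude at most the sum of the positive ones. As $0\le Z_{ii}\le\|Z\|_2$, it follows that

$$\Big|\sum_iZ_{ii}D_{ii}\Big|\le\|Z\|_2\Big[\operatorname{tr}f(\Lambda_2)+2\sum_{i\le k}f(\lambda_i)R_{ii}\Big].$$

The bracket does not depend on $j$. By (3.2) and Lemma A.2, its expectation is at most $(1+2C_1)\operatorname{tr}f(\Lambda_2)$.

For the off-diagonal part, sign changes of the rows of $\Omega$ show that the variables $D_{il}$, $i<l$, are pairwise orthogonal in $L^2$. Also $|Z_{il}|\le\|Z\|_2/2$, because $Z$ is positive semidefinite. Hence

$$\mathbb E\Big(2\sum_{i<l}Z_{il}D_{il}\Big)^2\le\tfrac12\|Z\|_2^2\,\mathbb E\|D\|_F^2 .$$

Sum this over $j$, and use (A.10) and Jensen's inequality. The triangle inequality in $\mathbb R^{n_s}$ then gives (4.8).

*Part (b).* The Woodbury identity gives

$$f(\widetilde H)=HQ\big(Q^TH(I+H)Q\big)^{-1}Q^TH=F^{1/2}P'F^{1/2},$$

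where $P'$ projects onto $\operatorname{range}(H^{1/2}(I+H)^{1/2}Q)=\operatorname{range}(\operatorname{diag}(b')^{1/2}\Omega)$. Thus

$$0\le\widetilde{\partial_jJ}-\partial_jJ=\operatorname{tr}\big(Z_jF^{1/2}(I-P')F^{1/2}\big)\le\|Z_j\|_2\operatorname{tr}\big((I-P')F\big).$$

Taking expectations in the equality and using (3.2) gives the two-sided bound. For the norm bound, take the Euclidean norm over $j$ before the expectation, and then apply (3.2) and Lemma A.2 with $b=b'$. ∎

### A.5. Proof of Corollary 5.1

Let $\sigma=2q\beta$, and write $\kappa=a^{2q}x^{-\sigma}$ with $x>0$. Then

$$\delta_i=\frac{(i/x)^\sigma}{(i/x)^\sigma+1+s\lambda_i}.$$

As $x\to\infty$, dominated convergence for the Riemann sums gives

$$\frac1x\sum_i(1-\delta_i)\to\int_0^\infty\frac{dz}{1+z^\sigma}=\frac{\phi}{\sin\phi},$$

$$x^{\beta-1}\sum_if_s(\lambda_i)\,\delta_i\to a\int_0^\infty\frac{z^{\sigma-\beta}}{1+z^\sigma}\,dz=\frac{a\,\phi}{\sin((\beta-1)\phi)} .$$

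The dominating functions are $(1+a)/(1+a+z^\sigma)$ and $a\min\{1,z^{-\beta}\}$. For fixed $x$, both sums are monotone in $s$, so the convergence is uniform for $s\in[0,1]$.

By (3.1), the first limit says that $x\sim r\sin\phi/\phi$ as $r\to\infty$. The second then gives

$$\mathcal E_1(r)\sim a\,r^{1-\beta}\Big(\frac{\phi}{\sin\phi}\Big)^{\beta-1}\frac{\phi}{\sin((\beta-1)\phi)} .$$

In particular $\mathcal E_1(\ell-1)\sim\mathcal E_1(\ell)$. The result follows from (4.2), Remark 4.1, and $\sum_{i>\ell}\log(1+\lambda_i)\sim a\,\ell^{1-\beta}/(\beta-1)$. ∎
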